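\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Event-Triggered Control for Discrete-Time Delay Systems:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note revisits the main theorem of Zhang, Braverman and Gharesifard on
event-triggered control of nonlinear discrete-time systems with maximal delay
$\tau$. The system is assumed to have a Lyapunov-Krasovskii functional for
input-to-state stability whose decay rate exceeds the state-dependent gain of the
trigger. We obtain global asymptotic stability from one contraction inequality,
without case distinctions or Lipschitz conditions. Under the Lipschitz and
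parameter conditions of the original theorem, a short induction shows that control
updates are at least two steps apart from time $\tau$ on. They are so from time
zero if the initial function lies in the ball on which the Lipschitz constants are
taken. The original proof uses this last condition without stating it. A scalar
linear example shows that, without it, the first $\tau$ inter-event times can all
equal one.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec01}

An event-triggered controller holds its output until the measurement error crosses
a threshold. A standard design starts from input-to-state stability (ISS) with
respect to that error and chooses the threshold so that the decay of a Lyapunov
function absorbs the error term (see, e.g., \citealp{Sontag1989,Tabuada2007}). In
discrete time, such a rule saves nothing if it fires at every step. One therefore
asks for stability together with \emph{nontriviality}, that is, at least two steps
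between updates (see \citealp{Eqtami2010}).

For discrete-time systems with delays, event-triggering schemes were given by
\citet{Liu2019} and by \citet{ZBG}. The latter authors add the decaying term
$\chi(a(1-b)^k)$ to a state-dependent threshold, following their continuous-time
design in \citet{ZGB2022}. Their main result, Theorem~2, asserts global asymptotic
stability and, under an explicit inequality on the parameters, nontriviality. Its
proof solves a recursion for the Lyapunov functional and estimates the solution in
three parameter regimes. For stability, it derives a second, growing bound from
Lipschitz constants and computes the time at which the two bounds cross. The same
crossing argument is used by \citet{ZGB2024} in continuous time and by
\citet{ZB2023} for impulsive control. We know of no other proof of the theorem.
The recent comment of \citet{JZ2026} repairs the proof of a related
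continuous-time lemma and does not address it.

\textit{Statement of Contributions.} We give a proof that needs neither the
solution of the recursion, nor the growing bound, nor the crossing time. Both
stability assertions of the theorem are proved together, for the whole original
range of parameters, from the ISS functional alone. Nontriviality is proved with
the original assumptions and constants for every event time $k_i\geq\tau$. It is
proved for all event times when the initial function lies in the ball on which the
Lipschitz constants are defined, as the original proof tacitly requires. This
condition holds automatically if the upper bound on the delayed part of the
functional is chosen large enough. It cannot simply be omitted: we show that
\emph{the nontriviality assertion, read literally, is false} for every
$\tau\geq1$, and that it can fail at all of the times $0,\dots,\tau-1$.

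Section~\ref{Sec02} fixes the notation. Section~\ref{Sec03} contains the theorem
and its proof, which uses no outside result. Section~\ref{Sec04} computes the
constants for linear systems, in preparation for the counterexample in
Section~\ref{Sec05}. Section~\ref{Sec06} concludes.

\section{Preliminaries}\label{Sec02}

We follow the notation of \citet{ZBG}; all references to that paper are to its
arXiv version. The sets of nonnegative integers and nonnegative reals are
$\mathbb{Z}^+$ and $\mathbb{R}^+$, and $\|\cdot\|$ is the Euclidean norm or the
induced matrix norm. For $\tau\in\mathbb{Z}^+$, let $\mathcal{C}_\tau$ and
$\mathcal{C}_{\tau\setminus0}$ be the spaces of $\mathbb{R}^n$-valued functions on
$\{-\tau,\dots,0\}$ and $\{-\tau,\dots,-1\}$, respectively. For
$\psi\in\mathcal{C}_\tau$, we write $\psi_{\tau\setminus0}$ for its restriction to
the second set and put
\[
\|\psi\|_\tau=\max_{-\tau\leq s\leq0}\|\psi(s)\|,\qquad
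\|\psi\|_{\tau\setminus0}=\max_{-\tau\leq s\leq-1}\|\psi(s)\|,
\]
an empty maximum being zero. The history $x_k\in\mathcal{C}_\tau$ of a sequence
$x$ is given by $x_k(s)=x(k+s)$. The class $\mathcal{K}$ consists of the
continuous, strictly increasing functions $\mathbb{R}^+\to\mathbb{R}^+$ that
vanish at zero, and $\mathcal{K}_\infty$ consists of its unbounded members.

The plant is
\begin{equation}\label{sys}
x(k+1)=f(x_k,u(k)),\qquad x_0=\varphi\in\mathcal{C}_\tau,
\end{equation}
where $f:\mathcal{C}_\tau\times\mathbb{R}^m\to\mathbb{R}^n$ and $f(0,0)=0$.

\begin{definition}[Global Asymptotic Stability]
Under a given feedback, system~\eqref{sys} is stable if
$\sup_{k\geq0}\|x(k)\|\to0$ as $\|\varphi\|_\tau\to0$. It is globally attractive
if $x(k)\to0$ as $k\to\infty$ for each $\varphi\in\mathcal{C}_\tau$. It is
globally asymptotically stable (GAS) if it has both properties.
\end{definition}

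\section{Event-Triggered Control Algorithm}\label{Sec03}

Let $p:\mathbb{R}^n\to\mathbb{R}^m$ be a feedback law with $p(0)=0$, sampled at
event times $0=k_0<k_1<\cdots$. The input and the measurement error are
\begin{equation}\label{hold}
u(k)=p(x(k_i)),\qquad e(k)=x(k_i)-x(k),\qquad k_i\leq k<k_{i+1},
\end{equation}
so that $x(k+1)=f(x_k,p(x(k)+e(k)))$. The two assumptions in this section are
Assumptions~1 and~2 of \citet{ZBG}.

\begin{assumption}\label{A1}
There are maps $V_1:\mathbb{R}^n\to\mathbb{R}^+$ and
$V_2:\mathcal{C}_{\tau\setminus0}\to\mathbb{R}^+$, functions
$\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}_\infty$ and $\chi\in\mathcal{K}$, and a
number $\mu\in[0,1)$ with the following properties. Put
$V(\psi)=V_1(\psi(0))+V_2(\psi_{\tau\setminus0})$. For all
$\psi\in\mathcal{C}_\tau$ and $e\in\mathbb{R}^n$,
\begin{itemize}
\item[(i)] $\alpha_1(\|\psi(0)\|)\leq V_1(\psi(0))\leq\alpha_2(\|\psi(0)\|)$;
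\item[(ii)] $0\leq V_2(\psi_{\tau\setminus0})\leq\alpha_3(\|\psi\|_{\tau\setminus0})$;
\item[(iii)] $V(\psi^*)\leq(1-\mu)V(\psi)+\chi(\|e\|)$, where
$\psi^*(0)=f(\psi,p(\psi(0)+e))$ and $\psi^*(s)=\psi(s+1)$ for $s<0$.
\end{itemize}
\end{assumption}

Given $0\leq\sigma<\mu$, $a\geq0$ and $0<b<1$, the event times are generated by
\begin{equation}\label{rule}
k_{i+1}=\min\left\{k>k_i \;\middle|\;
\chi(\|x(k_i)-x(k)\|)>\sigma\alpha_1(\|x(k)\|)+\chi\big(a(1-b)^k\big)\right\}.
\end{equation}
If the set is empty, then $k_{i+1}=\infty$ and there are no further events. The
sequence of event times is \emph{strongly nontrivial} if $k_{i+1}-k_i\geq2$ for
every event time $k_i$. We set
\[
c=\mu-\sigma\in(0,1),\qquad
\tilde M=\alpha_2(\|\varphi(0)\|)+\alpha_3(\|\varphi\|_{\tau\setminus0}).
\]

The next assumption, and the constants that follow it, are needed only for
nontriviality.

\begin{assumption}\label{A2}
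The functions $\alpha_1^{-1}$, $\chi$, $p$ and $f$ are locally Lipschitz.
\end{assumption}

For $a>0$ and $b<c$, let $L>0$ be a Lipschitz constant of $\chi$ on $[0,a]$, and
put
\[
M=\tilde M+\frac{aL}{c-b},\qquad R=\alpha_1^{-1}(M).
\]
Let $L_1$ be a Lipschitz constant of $\alpha_1^{-1}$ on $[0,M]$, and let
$\bar L_{1,1},\bar L_{1,2},\bar L_2\geq0$ satisfy
\begin{equation}\label{lip}
\|\psi(0)-f(\psi,p(y))\|\leq
\bar L_{1,1}\|\psi(0)\|+\bar L_{1,2}\|\psi\|_{\tau\setminus0}+\bar L_2\|y\|
\end{equation}
whenever $\|\psi\|_\tau<R$ and $\|y\|<R$. These are the constants of \citet{ZBG}.

\begin{theorem}\label{Th}
Let Assumption~\ref{A1} hold, and let $0\leq\sigma<\mu$, $a\geq0$ and $0<b<1$.
\begin{itemize}
\item[1)] The closed-loop system \eqref{sys}--\eqref{rule} is GAS.
\item[2)] Suppose in addition that Assumption~\ref{A2} holds, $a>0$, $b<c$, and
\begin{equation}\label{cond}
a\geq\frac{ML_1}{1-b}
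\left(\bar L_{1,1}+\frac{\bar L_{1,2}}{(1-b)^\tau}+\bar L_2\right).
\end{equation}
Then $k_{i+1}-k_i\geq2$ for every event time $k_i\geq\tau$. If
$\|\varphi\|_\tau<R$, then the whole sequence of event times is strongly
nontrivial.
\end{itemize}
\end{theorem}

\begin{proof}
Write $v_k=V(x_k)$. By (i) and (ii), $\alpha_1(\|x(k)\|)\leq v_k$ and
$v_0\leq\tilde M$. The inequality
$\chi(\|e(k)\|)\leq\sigma v_k+\chi(a(1-b)^k)$ holds at event times because
$e(k)=0$, and at all other times by~\eqref{rule}. Hence (iii) gives
\begin{equation}\label{base}
v_{k+1}\leq(1-c)v_k+\chi\big(a(1-b)^k\big),\qquad k\geq0.
\end{equation}

1) Given $\varepsilon>0$, choose $N$, independent of $\varphi$, with
$\chi(a(1-b)^N)\leq c\varepsilon$. By~\eqref{base},
\begin{equation}\label{contract}
v_{k+1}-\varepsilon\leq(1-c)(v_k-\varepsilon),\qquad k\geq N.
\end{equation}
Thus $\limsup_k v_k\leq\varepsilon$. As $\varepsilon$ is arbitrary, $v_k\to0$ and
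so $x(k)\to0$.

Inequality~\eqref{contract} also shows that if $v_0,\dots,v_N\leq\varepsilon$,
then $\alpha_1(\|x(k)\|)\leq v_k\leq\varepsilon$ for all $k\geq0$. Stability
therefore follows if, for each fixed $k$, we have $v_k\to0$ as
$\|\varphi\|_\tau\to0$. This is true for $k=0$, since $v_0\leq\tilde M$. If it is
true up to $k$, then $x(0),\dots,x(k)$ tend to zero. Whatever the event times are,
$e(k)$ is a difference of two of these vectors, so (iii) gives
$v_{k+1}\leq v_k+\chi(\|e(k)\|)\to0$. This completes the induction.

2) We have $v_k<M(1-b)^k$ for all $k\geq0$. Indeed, $v_0\leq\tilde M<M$, and since
$aL\leq(c-b)M$, the bound at $k$ and~\eqref{base} give
\[
v_{k+1}<\big((1-c)M+aL\big)(1-b)^k\leq M(1-b)^{k+1}.
\]
Applying $\alpha_1^{-1}$, we find that
\begin{equation}\label{state}
\|x(j)\|<R\qquad\text{and}\qquad\|x(j)\|\leq ML_1(1-b)^j
\end{equation}
for all $j\geq0$. If $\|\varphi\|_\tau<R$, then \eqref{state} also holds for
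$-\tau\leq j<0$, because $R\leq ML_1$.

Let $k$ be an event time, and suppose that $k\geq\tau$ or $\|\varphi\|_\tau<R$.
Then \eqref{state} holds for $k-\tau\leq j\leq k$. Since $x(k+1)=f(x_k,p(x(k)))$,
inequalities \eqref{lip} and~\eqref{cond} give
\[
\|x(k)-x(k+1)\|\leq
ML_1(1-b)^k\left(\bar L_{1,1}+\frac{\bar L_{1,2}}{(1-b)^\tau}+\bar L_2\right)
\leq a(1-b)^{k+1}.
\]
By~\eqref{rule}, $k+1$ is not an event time.
\end{proof}

Part 1) contains both stability assertions of \citet[Theorem~2]{ZBG}, namely those
for $a=0$ and for $a>0$, and it does not use their Assumption~2. Part 2) is their
nontriviality assertion, with the role of the initial function made explicit.

Inequality~\eqref{base} and the final one-step estimate are taken from their
proof, which also treats an initial time interval separately from the tail. The
invariance of sublevel sets expressed by~\eqref{contract} is a standard ISS
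argument (see, e.g., \citealp{JW2001}). Comparison with a geometric sequence is
classical, as is the principle that uniform attractivity and continuity over
finite times imply stability. The saving here comes from fixing $N$ before
shrinking the initial function. Only finitely many steps then remain, and
condition (iii) itself controls them, so no rate of growth or decay is needed for
part 1). A rate enters only in part 2), where $b<c$ and it can be verified
directly. The rates that the original proof computes along the way for $b\geq c$
are not part of the theorem and are not derived here.

\begin{remark}[The initial function]\label{R1}
In display (23) of \citet{ZBG}, inequality~\eqref{lip} is applied to
$\psi=x_{k_i}$. For $i=0$, its hypothesis is exactly $\|\varphi\|_\tau<R$. This
does not follow from the Lyapunov estimate, which bounds $x(j)$ only for $j\geq0$.
It does hold in each of the following cases, because then
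$\alpha_1(\|\varphi\|_\tau)\leq\tilde M<M$:
\begin{itemize}
\item $\|\varphi\|_\tau=\|\varphi(0)\|$. This covers $\tau=0$ and the constant
initial functions used in the simulations of that paper.
\item $\alpha_3\geq\alpha_1$, with $\varphi$ arbitrary.
\end{itemize}
In the second case, Theorem~\ref{Th} yields the original statement word for word.
Every system satisfying Assumption~\ref{A1} can be brought into this case by
replacing $\alpha_3$ with $\max\{\alpha_1,\alpha_3\}$. The replacement changes
neither the rule~\eqref{rule} nor the trajectories, but it may increase $M$, and
\eqref{cond} must be checked with the new constants.
\end{remark}

The tuning criterion of \citet[Corollary~1]{ZBG} still leads to strong
nontriviality for every initial function, as we show next.

\begin{corollary}\label{Cor}
Let Assumption~\ref{A1} hold, let the Lipschitz conditions of Assumption~\ref{A2}
hold globally, and suppose that the global constants satisfy
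$\mu>LL_1(\bar L_{1,1}+\bar L_{1,2}+\bar L_2)$. Fix sufficiently small
$\sigma\geq0$ and $b>0$. Then, for each $\varphi\in\mathcal{C}_\tau$, the sequence
of event times is strongly nontrivial once $a$ is large enough, depending on
$\varphi$.
\end{corollary}

\begin{proof}
The right-hand side of~\eqref{cond} is an affine function of $a$. Its slope does
not depend on $\varphi$ and tends to
$LL_1(\bar L_{1,1}+\bar L_{1,2}+\bar L_2)/\mu<1$ as $\sigma,b\to0$. So, for small
$\sigma$ and $b$, we have $b<c$, and \eqref{cond} holds for all large $a$. Since
$R\to\infty$ as $a\to\infty$, we also have $\|\varphi\|_\tau<R$ for all large $a$.
\end{proof}

\section{The Linear Case}\label{Sec04}

Let $\tau\geq1$, and consider
\begin{equation}\label{lsys}
x(k+1)=A_1x(k)+A_2x(k-\tau)+Bu(k),\qquad p(x)=Kx,
\end{equation}
with $BK\neq0$. Suppose that $w>0$ and $\mu\in(0,1)$ satisfy
\begin{equation}\label{weights}
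\|A_1+BK\|+w\leq1-\mu,\qquad\|A_2\|\leq w(1-\mu)^\tau.
\end{equation}
We use the functional
\[
V(\psi)=\|\psi(0)\|+w\sum_{j=1}^{\tau}(1-\mu)^{j-1}\|\psi(-j)\|,
\]
which for $\tau=1$ has the form used in \citet[Section~4]{ZBG}. Since
$\psi^*(0)=(A_1+BK)\psi(0)+A_2\psi(-\tau)+BKe$, we obtain from~\eqref{weights}
\begin{align*}
V(\psi^*)&\leq(\|A_1+BK\|+w)\|\psi(0)\|
 +w\sum_{j=1}^{\tau-1}(1-\mu)^j\|\psi(-j)\|\\
&\qquad+\|A_2\|\,\|\psi(-\tau)\|+\|BK\|\,\|e\|\\
&\leq(1-\mu)V(\psi)+\|BK\|\,\|e\|.
\end{align*}
Hence Assumption~\ref{A1} holds with
\[
\alpha_1(r)=\alpha_2(r)=r,\qquad\alpha_3(r)=\tau wr,\qquad\chi(r)=\|BK\|r.
\]
Assumption~\ref{A2} holds globally, with
\[
L=\bar L_2=\|BK\|,\qquad L_1=1,\qquad
\bar L_{1,1}=\|I-A_1\|,\qquad\bar L_{1,2}=\|A_2\|.
\]
If $\tau w$ is small, a large initial history contributes little to $M$. The
example below exploits this.

\section{An Example}\label{Sec05}

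We show that, in part 2) of Theorem~\ref{Th}, the condition $\|\varphi\|_\tau<R$
cannot be dropped and the bound $k_i\geq\tau$ cannot be lowered.

\begin{example}\label{Ex}
Let $\tau\geq1$ and $h=1/(50\tau)$. Consider the scalar system
\[
x(k+1)=x(k)+hx(k-\tau)+u(k),\qquad p(x)=-4hx,
\]
with $\sigma=0$, $a=1/2$ and $b=h$. Take $\varphi(0)=0$ and $\varphi(s)=1/h$ for
$-\tau\leq s<0$.
\end{example}

Inequalities~\eqref{weights} hold with $w=\mu=2h$, because $(1-4h)+2h=1-2h$ and
$(1-2h)^\tau\geq1-2h\tau>1/2$. By Section~\ref{Sec04}, both assumptions are
satisfied, and
\[
c=2h>b,\quad L=\bar L_2=4h,\quad L_1=1,\quad
\bar L_{1,1}=0,\quad\bar L_{1,2}=h,\quad M=2\tau+2.
\]
Since $M\leq4\tau$ and $(1-h)^{\tau+1}\geq1-2h\tau=24/25$, the right-hand side
of~\eqref{cond} is at most
\[
\frac{4\tau\cdot5h}{(1-h)^{\tau+1}}\leq\frac25\cdot\frac{25}{24}=\frac5{12}<a.
\]
The inequality is strict, so a small positive $\bar L_{1,1}$ would serve equally
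well. Thus every stated hypothesis of \citet[Theorem~2]{ZBG} holds.

Nevertheless, all of $0,1,\dots,\tau$ are event times. To see this, suppose that
$0,\dots,k$ are event times and $k<\tau$. Then $x(0)=0$ and
$x(j+1)=(1-4h)x(j)+1$ for $0\leq j\leq k$, whence
\[
x(k+1)-x(k)=(1-4h)^k\geq1-4h\tau=\frac{23}{25}>a(1-b)^{k+1}.
\]
As $\sigma=0$, rule~\eqref{rule} makes $k+1$ an event time. By induction,
\[
k_{i+1}-k_i=1\qquad\text{for } i=0,\dots,\tau-1,
\]
and the sequence of event times is not strongly nontrivial. Here
$\|\varphi\|_\tau=50\tau$, while $R=2\tau+2$. By Theorem~\ref{Th}, every later
inter-event time is at least two.

\section{Conclusions}\label{Sec06}

Under Assumption~\ref{A1} and with $\sigma<\mu$, the triggering rule of Zhang,
Braverman and Gharesifard gives global asymptotic stability by a short argument
that uses no Lipschitz condition. Their Lipschitz and parameter conditions keep
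updates at least two steps apart from time $\tau$ on. The same holds from time
zero when $\|\varphi\|_\tau<R$, which is automatic if $\alpha_3\geq\alpha_1$.
Example~\ref{Ex} shows that some such condition on the initial history is needed.

\end{document}
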